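\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{The Hessian at One Posterior Draw Bounds\\ the Local Learning Coefficient from Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a minimizer of an analytic generalization error, the rank of the Hessian is at most $2\lambda$, where $\lambda$ is the local real log canonical threshold (RLCT). The gap is usually attributed to higher-order terms that the Hessian cannot see. We ask what the Hessian sees at a random draw from the local posterior at inverse temperature $\beta$, and find that the inequality reverses. For every analytic local minimum, the Hessian eigenvalues $\mu_i$ at the draw satisfy $\sum_i\log(1+\beta|\mu_i|)\ge 2\lambda\log\beta-O_P(1)$. We also determine when equality holds: it does so exactly when the sublevel set contains an ellipsoid of volume of order $\beta^{-\lambda}$ centered at the draw. In particular, for convex and for monomial singularities, one Hessian determines $\lambda$. The inequality extends to the empirical Hessian and the tempered empirical posterior. The proof uses Poisson brackets to show that too small a Hessian determinant would produce long line segments of low loss, which together would occupy more volume than the RLCT allows.
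\end{abstract}

\noindent\textbf{Keywords:} singular learning theory, real log canonical threshold, Hessian spectrum, effective dimension, Laplace approximation

\section{Introduction}

\subsection{Background}

There are two common ways to count the parameters that a trained model really uses. One counts the large eigenvalues of the Hessian of the loss \cite{mackay}. The other, from singular learning theory \cite{watanabe09}, measures how fast the volume of nearly optimal parameters shrinks. Its exponent is the local RLCT $\lambda$, also called the local learning coefficient \cite{lau}.

Following a remark in \cite{wang}, Muta and Imaizumi \cite{mi} compared the two. They proved that
\begin{equation}\label{eq:rank}
\rank\nabla^2R(w_*)\le 2\lambda
\end{equation}
at every local minimizer $w_*$ of an analytic generalization error $R$. They proposed using $2\lambda$ to decide which eigenvalues of a gradually decaying spectrum should count as zero.

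The gap in \eqref{eq:rank} can be large. For $R(w)=\|w\|^4$ on $\R^d$, the two sides are $0$ and $d/2$. However, the two sides are measured at different places. In the experiments of \cite{mi}, the Hessian is computed at $w_*$, while $\lambda$ is estimated from a Langevin chain that moves around $w_*$. This suggests a question: \emph{how does the Hessian at the points visited by the chain compare with the local RLCT?}

\subsection{Our study}

Let $w_\beta$ be a draw from the local posterior, whose density near $w_*$ is proportional to $e^{-\beta R}$ times a prior. Let $\mu_1(w),\dots,\mu_d(w)$ be the eigenvalues of $\nabla^2R(w)$. Our contributions are the following.

\begin{itemize}
\item \textit{Reverse Hessian bound (Main Theorem~\ref{thm:reverse})}: For every analytic $R$, as $\beta\to\infty$,
\[
2\lambda\le\sum_{i=1}^d\frac{\log(1+\beta|\mu_i(w_\beta)|)}{\log\beta}+O_P\Bigl(\frac1{\log\beta}\Bigr).
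\]
The sum is a fractional rank: an eigenvalue of size $\beta^{-\theta}$ with $0\le\theta\le1$ counts as $1-\theta$. No assumption is made on the singularity, and the Hessian may be indefinite.

\item \textit{Characterization of equality (Main Theorem~\ref{thm:equality})}: The excess in this bound is controlled from both sides by a geometric quantity that measures how much the low-loss region bends near $w_\beta$. One is bounded in probability if and only if the other is.

\item \textit{Consequences (Section~\ref{sec:application})}: The numerical rank of the Hessian at a draw is at least $2\lambda$, opposite to \eqref{eq:rank}. For convex and monomial singularities, the sum above is a consistent estimator of $2\lambda$. The reverse bound also holds when both the posterior and the Hessian are computed from data.
\end{itemize}

The reverse bound does not hold at every point of low loss. For $R=w_1^4+w_2^4$, the Hessian determinant vanishes on both axes. So a proof must use the fact that $w_\beta$ is typical. Resolution of singularities describes typical points, but it does not give the bound directly. Away from critical points the Hessian is not a tensor, and in resolved coordinates it acquires an unbounded extra term that could cancel the others.

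We exclude such cancellation by working with pairs (parameter, gradient) and exchanging parameter coordinates for gradient coordinates one at a time. If an exchange fails, a polynomial of minimal degree that witnesses the failure generates a Hamiltonian flow along straight lines. The loss stays small along these lines for so long that they sweep out too much volume.

\subsection{Related Works}

We discuss (i) the Hessian at minimizers, (ii) other ways to bound or estimate the RLCT, and (iii) related results in analysis and algebra.

(i) The general lower bound \eqref{eq:rank} for $\lambda$ is from \cite{wang,mi}. For reduced-rank regression, Treisman \cite{treisman} identifies the gap in \eqref{eq:rank} and shows that it closes at generic points of the largest component of the set of minimizers. Moving within the set of minimizers cannot close the gap in general, since $2\lambda$ need not be an integer.

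(ii) The standard estimators average the loss over many posterior draws \cite{watanabe13,lau}. Ji, Wang and Sun \cite{ji} compare such estimates with the Fisher spectrum at a checkpoint. Kurumadani \cite{kurumadani} bounds $\lambda$ from above when the Taylor expansion of the model has a prescribed form. The work closest in spirit to ours is that of Shirodkar \cite{shirodkar}. It recovers directional contributions to $\lambda$ from the decay of the Fisher matrix along chosen paths, for smooth or normally crossing singular fibers. To our knowledge, no earlier result bounds $\lambda$ from above by the Hessian spectrum at a posterior draw for arbitrary analytic singularities.

(iii) Sublevel set estimates such as those of Gressman \cite{gressman} show that a large Hessian determinant forces a small sublevel set. The inverse logarithmic Sobolev inequality \cite{aksw} goes in the same direction for convex potentials. We need the opposite implication, without convexity. Comparing convex sublevel sets with ellipsoids, as in Corollary~\ref{cor:exact}(a), is classical; see \cite{bnw}. Our proof borrows three ideas. Gordan and Noether \cite{gn} used a polynomial relation among the partial derivatives of a form with identically vanishing Hessian to build a flow along lines. Passing to the leading part of a locally nilpotent derivation is a technique of Makar-Limanov \cite{ml}. Replacing independent functions by polynomials in them whose leading parts are independent is Ziglin's lemma \cite{ziglin}.

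\subsection{Notation}

We write $B_r(w)$ for an open Euclidean ball and $\mathbb B$ for the closed unit ball at the origin. The symbols $c,C$ denote positive constants that may change from line to line. For nonnegative random variables, $X_\beta\lesssim_PY_\beta$ means $X_\beta/Y_\beta=O_P(1)$ as $\beta\to\infty$, and $\asymp_P$ means that this holds in both directions. For a Laurent series in $\eps$ whose coefficients are functions of other variables, $\ord$ is the least exponent whose coefficient is not identically zero, and $\ord0=\infty$. The order of an array is the least order of its entries. For a map $\Phi$ between open subsets of $\R^d$ with Jacobian matrix $J$, we put
\[
\Gamma[\Phi]=(\Gamma_1,\dots,\Gamma_d),\qquad \Gamma_j=J^{-1}\partial_jJ .
\]
This array measures the failure of $\Phi$ to be affine. If $\Phi$ depends on $\eps$, then $\eps$ is treated as a parameter.

\section{Preliminaries}

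\subsection{Setup: The Local Posterior}

Let $W\subset\R^d$ be open, and let $Z$ be a random observation with values in a compact subset $\mathcal Z$ of a Euclidean space. Given a loss $\ell$ and an i.i.d.\ sample $S=(Z_1,\dots,Z_n)$, put $R(w)=\E\,\ell(Z,w)$ and $R_S(w)=n^{-1}\sum_i\ell(Z_i,w)$. Fix a local minimizer $w_*$ of $R$, and write
\[
K=R-R(w_*),\qquad H=\nabla^2R .
\]

\begin{assumption}\label{as:analytic}
The loss $\ell$ is analytic on a neighborhood of $\mathcal Z\times W$, and $K$ is not identically zero near $w_*$.
\end{assumption}

Then $R$ is analytic \cite[Appendix A]{mi}. Outside Section~\ref{sec:empirical} the loss $\ell$ plays no further role, so $R$ can be any nonconstant analytic function with a local minimum.

Throughout, $\delta>0$ is any sufficiently small fixed radius, and $B^+$ is the closure of $B_{2\delta}(w_*)$. Let $\varrho$ be a positive continuous function on $B^+$, for example a Gaussian localizer. The \emph{local posterior} is
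\[
\pi_\beta(dw)=\Xi_\beta^{-1}e^{-\beta K(w)}\varrho(w)\,dw\qquad(w\in B_\delta(w_*)),
\]
where $\Xi_\beta$ is the normalizing constant. We write $w_\beta$ for a draw from $\pi_\beta$.

\subsection{Our Interest: Two Quantities at a Posterior Draw}

\paragraph{I. Regularized Hessian Determinant}
With $\mu_i(w)$ the eigenvalues of $H(w)$, define
\[
D_\beta(w)=\prod_{i=1}^d\bigl(1+\beta|\mu_i(w)|\bigr).
\]
The number $D_\beta^{-1/2}$ is the volume factor in a Laplace approximation with a unit Gaussian prior. The derivative of $\log D_\beta(w)$ with respect to $\log\beta$ is $\sum_i|\mu_i|/(|\mu_i|+\beta^{-1})$. This is MacKay's effective dimension \cite{mackay}, with absolute values inserted.

\paragraph{II. Inscribed Ellipsoid}
Define
\[
E_\beta(w)=\max\bigl\{|\det M| : M\in\R^{d\times d},\ w+M\mathbb B\subset B^+,\ K\le K(w)+\beta^{-1}\text{ on }w+M\mathbb B\bigr\}.
\]
Up to a constant, this is the volume of the largest ellipsoid around $w$ on which the loss rises by at most the temperature. A thin curved valley contains only ellipsoids much smaller than itself.

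\subsection{Local RLCT and Resolution Charts}\label{sec:charts}

The local RLCT $\lambda=\lambda(w_*)$ is the supremum of the $\lambda'>0$ for which $K^{-\lambda'}$ is integrable near $w_*$. This agrees with the definition by poles of the zeta function.

We use Hironaka's theorem in the form of \cite[Theorem 2.3]{watanabe09}. There is a proper analytic map $g$ from a manifold onto a neighborhood of $w_*$ that is an isomorphism over $\{K\ne0\}$. Moreover, each point of $g^{-1}(w_*)$ is the origin of coordinates $u$ in which
\[
K\circ g=u^{2k}\cdot(\text{unit}),\qquad \det Dg=u^h\cdot(\text{unit}).
\]
Here $k,h$ are multi-indices, and a unit is a nowhere vanishing analytic function. After rescaling, the coordinates range over $(-3,3)^d$. By properness, finitely many of the cubes $(-1,1)^d$ cover $g^{-1}(B^+)$ when $\delta$ is small. Splitting into orthants and reflecting, we get finitely many \emph{charts} $g:(0,1)^d\to W$ whose images cover $B^+$ up to a null set.

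It follows that $\lambda$ is the least value of $(h_i+1)/(2k_i)$ over all charts and indices, and that $K^{-\lambda'}$ is integrable on $B^+$ for $0<\lambda'<\lambda$. The multiplicity $m$ is the largest number of indices attaining $\lambda$ in one chart. We call a chart \emph{principal} if it has $m$ such indices. In a principal chart we write $u=(t,y)$, where $t=(u_1,\dots,u_m)$ collects these coordinates.

Let $F\not\equiv0$ be analytic on $(-3,3)^d$. Among the exponents $\alpha$ occurring in its Taylor expansion in $t$, the coordinatewise minimal ones form a finite set $\mathcal A$, by Dickson's lemma. Taylor's formula in each $t_i$ gives
\begin{equation}\label{eq:dickson}
F=\sum_{\alpha\in\mathcal A}t^\alpha F_\alpha(t,y),\qquad F_\alpha\text{ analytic},\quad F_\alpha(0,\cdot)\not\equiv0 .
\end{equation}
For a vector $a$ of $m$ positive integers, define
\[
v_a(F)=\min_{\alpha\in\mathcal A}\langle a,\alpha\rangle=\ord F(\eps^{a_1}t_1,\dots,\eps^{a_m}t_m,y),\qquad [F](t)=\max_{\alpha\in\mathcal A}t^\alpha .
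\]

Order the charts, and write $w_\beta=g(u_\beta)$ in the first chart whose image contains $w_\beta$. The next lemma converts inequalities between orders into statements about $w_\beta$. It rests on the usual computation of the posterior in resolved coordinates \cite{watanabe09} and is proved in Appendix~\ref{app:sampling}.

\begin{lemma}[Typical draws]\label{lem:sampling}
We have $\Xi_\beta\asymp\beta^{-\lambda}(\log\beta)^{m-1}$, and the chart of $w_\beta$ is principal with probability tending to one. On the event that it is a given principal chart, the following hold for nonzero analytic $F,G$.
\begin{enumerate}[label=(\alph*)]
\item $\beta K(w_\beta)\asymp_P1$ and $\prod_iu_{\beta,i}^{h_i+1}\asymp_P\beta^{-\lambda}$.
\item $|F(u_\beta)|\asymp_P[F](t_\beta)$.
\item If $v_a(F)\le v_a(G)$ for every $a$, then $|G(u_\beta)|\lesssim_P|F(u_\beta)|$.
\end{enumerate}
\end{lemma}

\section{Main Results}

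\subsection{Reverse Hessian Bound}

\begin{maintheorem}[The Reverse Hessian Bound]\label{thm:reverse}
Under Assumption~\ref{as:analytic}, we have $\beta^{2\lambda}\lesssim_PD_\beta(w_\beta)$. Equivalently,
\[
\sum_{i=1}^d\log\bigl(1+\beta|\mu_i(w_\beta)|\bigr)\ge2\lambda\log\beta-O_P(1).
\]
\end{maintheorem}

Thus the Laplace penalty $\frac12\log D_\beta$ errs in opposite directions at the two places. At $w_*$ it is at most $\lambda\log\beta+O(1)$, by \eqref{eq:rank}. At a draw it is at least $\lambda\log\beta-O_P(1)$.

\paragraph{Proof Outline}
The main step is the following lemma, proved in Appendix~\ref{app:key}. In it, $V$ plays the role of $\beta K$, and $\Phi$ parametrizes a region of volume of order $\eps^A$ on which $V$ is bounded. Condition (iii) says that no sublevel set is substantially larger than this region.

\begin{lemma}[Determinant lemma]\label{lem:key}
Let $V\in\R[\eps,\eps^{-1}][x_1,\dots,x_d]$. Let $\Phi(\eps,z)\in\R^d$ be analytic for $\eps$ near $0$ and $z$ in an open ball $U\subset\R^d$, with $\Phi(0,z)=0$ and $A:=\ord\det\partial_z\Phi<\infty$. Suppose that
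\begin{enumerate}[label=(\roman*)]
\item $\ord(V\circ\Phi)\ge0$;
\item $V(\eps,x)\ge-1$ whenever $\eps>0$ is small and $\|x\|\le\sqrt\eps$;
\item for all $C,\eta>0$, $\vol\{x:\|x\|\le\sqrt\eps,\ V(\eps,x)\le C\}=O(\eps^{A-\eta})$ as $\eps\downarrow0$.
\end{enumerate}
Then
\[
\ord\bigl((\det\nabla_x^2V)\circ\Phi\bigr)+2A\le\min\{0,\ord\Gamma[\Phi]\}.
\]
\end{lemma}

We apply the lemma in a principal chart, using logarithmic coordinates. Put
\[
\psi(\xi)=g(e^{\xi_1},\dots,e^{\xi_d}),\qquad J=D\psi,\qquad\Gamma=\Gamma[\psi].
\]
As functions of $u=e^\xi$, the columns $u_j\partial_jg$ of $J$ are analytic, and $\det J$ is a unit times $\prod_iu_i^{h_i+1}$. The functions
\[
F=\det(H^2+K^2I)\circ g,\qquad G=(\det J)^2\bigl(1+\|\Gamma\|^2\bigr)
\]
are analytic on $(-3,3)^d$ and positive on $(0,1)^d$. Here $\|\Gamma\|^2$ is the sum of the squared entries, and analyticity of $G$ follows from Cramer's rule.

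\begin{proposition}\label{prop:order}
For every vector $a$ of positive integers, $v_a\bigl(F\,(\det J)^6\bigr)\le v_a\bigl(G\,(K\circ g)^{2d}\bigr)$.
\end{proposition}

\begin{proof}
Put
\[
N=v_a(K\circ g),\qquad A_0=v_a(\det J)=\lambda N,\qquad\omega=\tfrac12v_a(F)-dN,\qquad\gamma=\tfrac12v_a(G)-A_0 .
\]
The claim is $\omega+2A_0\le\gamma$. These quantities are homogeneous of degree one in $a$. Since we may replace $a$ by a large multiple, it suffices to show that for every $a$,
\begin{equation}\label{eq:slack}
\omega+2A_0\le\gamma+2d+2 .
\end{equation}

Let $\Phi_0(\eps,\xi)=g(\eps^{a_1}e^{\xi_1},\dots,\eps^{a_m}e^{\xi_m},e^{\xi_{m+1}},\dots,e^{\xi_d})$, with $\xi$ in a small open set on which $\Phi_0(0,\xi)\in B_\delta(w_*)$. Then $K\circ\Phi_0$ and $\det\partial_\xi\Phi_0$ are units times $\eps^N$ and $\eps^{A_0}$, and $\gamma=\min\{0,\ord\Gamma[\Phi_0]\}$.

Let $l$ be the generic rank of $\Phi_0(0,\cdot)$. We shrink the open set, permute the coordinates of $w$, and use the constant rank theorem to replace $\xi$ by analytic coordinates $(z',z'')\in\R^l\times\R^{d-l}$ in which
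\[
\Phi_0(0,z',z'')=(z',b(z')).
\]
This change does not depend on $\eps$, so it preserves $N$, $A_0$, $\omega$ and $\gamma$.

Choose a value $s$ of $z'$ with two properties, each of which holds almost everywhere. First, restriction to $z'=s$ does not change $\ord\Gamma[\Phi_0]$. Second, $s$ is a Lebesgue point of the integrable function
\[
w'\mapsto\int(K^{-\lambda'}1_{B^+})(w',w'')\,dw''
\]
for every rational $\lambda'\in(0,\lambda)$. If $l=0$ there is nothing to choose. Put $w^\circ=(s,b(s))$ and
\[
\Phi(\eps,z)=\Phi_0(\eps,s+\eps z',z'')-w^\circ,\qquad V(\eps,x)=\eps^{-N}T(x)+\eps^{-2}\|x\|^2,
\]
where $T$ is the Taylor polynomial of $K(w^\circ+x)$ of degree $2N$. Then $\Phi(0,z)=0$ and $\ord\det\partial_z\Phi=A_0+l$. Rescaling $z'$ multiplies each entry of $\Gamma$ by a power of $\eps$ with exponent at most $2$, so $\min\{0,\ord\Gamma[\Phi]\}\le\gamma+2$.

For $\|x\|\le\sqrt\eps$ and small $\eps$, we have $\eps^{-N}|K(w^\circ+x)-T(x)|\le1$. This gives (i) and (ii) of Lemma~\ref{lem:key}. It also shows that on the set in (iii), $K(w^\circ+x)=O(\eps^N)$ and $\|x\|=O(\eps)$. By Markov's inequality, the volume of that set is at most
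\[
C\eps^{N\lambda'}\int_{\|w'-s\|\le C\eps}\int K^{-\lambda'}1_{B^+}\,dw''\,dw'=O(\eps^{N\lambda'+l}).
\]
Letting $\lambda'\uparrow\lambda$ proves (iii) with $A=A_0+l$.

Along $\Phi$ we have $\nabla^2V=\eps^{-N}H+O(\eps^{-2})$ and $K\asymp\eps^N$. Hence
\[
|\det\nabla^2V|\le C\eps^{-2d}\prod_i(1+\mu_i^2/K^2)^{1/2}=O(\eps^{\omega-2d}).
\]
Lemma~\ref{lem:key} gives $\omega-2d+2(A_0+l)\le\gamma+2$, which implies \eqref{eq:slack}.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:reverse}]
By Lemma~\ref{lem:sampling}, we may work in one principal chart. Proposition~\ref{prop:order} and parts (c) and (a) of that lemma give, at $u_\beta$,
\begin{equation}\label{eq:strong}
1+\|\Gamma\|^2\lesssim_P\frac{F\,(\det J)^4}{K^{2d}}=(\det J)^4\prod_i\Bigl(1+\frac{\mu_i^2}{K^2}\Bigr)\asymp_P\bigl(\beta^{-2\lambda}D_\beta(w_\beta)\bigr)^2 .
\end{equation}
The left side is at least one.
\end{proof}

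\subsection{Characterization of Equality}

Define the \emph{overshoot} and the \emph{bending} at the draw by
\[
\Omega_\beta=\frac{D_\beta(w_\beta)}{\beta^{2\lambda}},\qquad\Theta_\beta=\frac{\beta^{-\lambda}}{E_\beta(w_\beta)} .
\]
The bending compares the volume scale of the posterior with the largest ellipsoid that fits around the draw. Its definition involves no derivatives.

\begin{maintheorem}[Overshoot and Bending]\label{thm:equality}
Under Assumption~\ref{as:analytic},
\[
\Theta_\beta^{1/d}\lesssim_P\Omega_\beta\lesssim_P\Theta_\beta^2 .
\]
Consequently, $\log D_\beta(w_\beta)=2\lambda\log\beta+O_P(1)$ if and only if $\beta^{-\lambda}\lesssim_PE_\beta(w_\beta)$.
\end{maintheorem}

So bending is the only source of error, and it always causes an error. The second assertion is the harder one, because the contributions of a curved valley to an indefinite determinant might cancel. It follows from the term $\Gamma$ in \eqref{eq:strong}. The first assertion follows from a Bernstein-type inequality, proved in Appendix~\ref{app:ellipsoid}.

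\begin{lemma}[Ellipsoid lemma]\label{lem:ellipsoid}
There is a constant $C$ with the following property. If $M$ is invertible, $w+M\mathbb B\subset B^+$, and $\beta K\le T$ on $w+M\mathbb B$, then $D_\beta(w)\le C(1+T)^d(\det M)^{-2}$.
\end{lemma}

\begin{proof}[Proof of Main Theorem~\ref{thm:equality}]
Lemma~\ref{lem:ellipsoid} with $T=1+\beta K(w_\beta)=O_P(1)$ gives $\Omega_\beta\lesssim_P\Theta_\beta^2$.

For the other inequality, work in a principal chart and put $\xi_\beta=\log u_\beta$. Let $\Lambda$ be the maximum of $1+\|\Gamma\|$ over $\|\xi-\xi_\beta\|\le1/2$. On this ball $e^\xi\in(0,2)^d$, and each monomial varies by a bounded factor. Hence $|\det J|$ varies by a bounded factor, and $G\le C[G](t_\beta)$ by \eqref{eq:dickson}. Lemma~\ref{lem:sampling}(b) and \eqref{eq:strong} now give
\[
\Lambda\lesssim_P1+\|\Gamma(\xi_\beta)\|\lesssim_P\Omega_\beta .
\]

Put $\rho=c\,\Lambda^{-1}(1+\beta K(w_\beta))^{-1}$ with a small constant $c$. The matrix $Y(\xi)=J(\xi_\beta)^{-1}J(\xi)$ satisfies $\partial_jY=Y\Gamma_j$. By Gronwall's inequality, $\|Y-I\|\le1/2$ on $\xi_\beta+\rho\mathbb B$. The contraction mapping principle then gives
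\[
\psi(\xi_\beta+\rho\mathbb B)\supset w_\beta+\tfrac\rho2J(\xi_\beta)\mathbb B .
\]
Both $\psi$ and $\log(K\circ\psi)$ are Lipschitz on $\{e^\xi\in(0,2)^d\}$. So for small $c$ this ellipsoid lies in $B^+$, and on it $K\le(1+C\rho)K(w_\beta)\le K(w_\beta)+\beta^{-1}$. Therefore
\[
E_\beta(w_\beta)\ge(\rho/2)^d|\det J(\xi_\beta)|\asymp_P\Lambda^{-d}\beta^{-\lambda},
\]
and $\Theta_\beta\lesssim_P\Omega_\beta^d$. The last assertion of the theorem follows from the two inequalities and Main Theorem~\ref{thm:reverse}.
\end{proof}

\section{Application}\label{sec:application}

Assumption~\ref{as:analytic} is in force throughout this section.

\subsection{Numerical Rank and Effective Dimension}

\begin{corollary}\label{cor:rank}
There is $\theta<1$ such that, with probability tending to one,
\[
\rank H(w_*)\le2\lambda\le\#\{i:|\mu_i(w_\beta)|>\beta^{-\theta}\}.
\]
In particular, $\sum_i|\mu_i(w_\beta)|/(|\mu_i(w_\beta)|+\beta^{-1})\ge\lceil2\lambda\rceil-o_P(1)$.
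\end{corollary}

\begin{proof}
The first inequality is \eqref{eq:rank}. Choose $\theta<1$ with $\lceil2\lambda\rceil-1+d(1-\theta)<2\lambda$. If fewer than $2\lambda$ eigenvalues exceed $\beta^{-\theta}$ in modulus, then $D_\beta\le C\beta^{\lceil2\lambda\rceil-1+d(1-\theta)}$. By Main Theorem~\ref{thm:reverse}, this has probability tending to zero. Each eigenvalue that is counted contributes $1-o(1)$ to the last sum.
\end{proof}

The cutoff $2\lambda$ proposed in \cite{mi} thus changes its meaning with the point of evaluation. At an exact minimizer it bounds the number of nonzero eigenvalues from above. At a draw it bounds from below the number of eigenvalues that are much larger than the temperature.

\subsection{Estimating the Local RLCT from One Hessian}

Put $\widehat\lambda_\beta=\log D_\beta(w_\beta)/(2\log\beta)$. The next result is proved in Appendix~\ref{app:exact}.

\begin{corollary}\label{cor:exact}
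We have $\widehat\lambda_\beta=\lambda+O_P(1/\log\beta)$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $R$ is convex near $w_*$;
\item in some linear coordinates $x$ centered at $w_*$, the function $K$ lies, near $w_*$, between two positive multiples of a finite sum $\sum_\alpha x^{2\alpha}$.
\end{enumerate}
\end{corollary}

\begin{example}[GELU network]
Consider the network $\sum_{j=1}^d\sigma(w_jX)$ with the GELU activation $\sigma$, input $X$ uniform on $[-1,1]$, target $0$ and squared loss. Take $w_*=0$. Since $\sigma(t)=t/2+t^2/\sqrt{2\pi}+O(t^4)$,
\[
K\asymp\Bigl(\sum_jw_j\Bigr)^2+\|w\|^4\asymp x_1^2+x_2^4+\dots+x_d^4
\]
in suitable orthonormal coordinates. The Hessian at $w_*$ has rank one, so \eqref{eq:rank} gives only $\lambda\ge1/2$. The Hessian at one draw gives the true value $\lambda=(d+1)/4$ in the limit.
\end{example}

\begin{example}[Linear network of width one]
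For $K=(w_1\cdots w_d)^2$ with $d\ge2$, the Hessian vanishes at the origin, where $\lambda=1/2$ and $m=d$. By case (b), $D_\beta(w_\beta)\asymp_P\beta$. No factor of $\log\beta$ appears, although $\Xi_\beta$ contains $(\log\beta)^{d-1}$.
\end{example}

\subsection{A Curved Valley}

Some condition on the geometry is needed in Corollary~\ref{cor:exact}. Let $q\ge3$ be an integer and
\[
K=(w_2-w_1^2)^2+w_1^{2q},\qquad\lambda=\frac12+\frac1{2q}.
\]
With $s=w_2-w_1^2$, direct computation gives $\det H=-8s+4q(2q-1)w_1^{2q-2}$. Under $\pi_\beta$, the variable $\sqrt\beta\,s$ converges in law to $N(0,1/2)$, and $w_1=O_P(\beta^{-1/(2q)})$. So one eigenvalue tends to $2$, and $\sqrt\beta$ times the other converges in law to $N(0,8)$.

These limits do not depend on $q$. Hence the leading-order spectrum at a draw cannot determine $\lambda$ in general. Here $\widehat\lambda_\beta\to3/4$ and $\Omega_\beta\asymp_P\beta^{1/2-1/q}$. An ellipse with axes of order $\beta^{-1/4}$ along the parabola and $\beta^{-1/2}$ across it shows that $\beta^{-3/4}\lesssim_PE_\beta(w_\beta)$. Thus $\Omega_\beta\asymp_P\Theta_\beta^2$, and the exponent $2$ in Main Theorem~\ref{thm:equality} is attained.

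\subsection{Empirical Hessian and Empirical Posterior}\label{sec:empirical}

\begin{assumption}\label{as:variance}
There is $\alpha>0$ such that $\operatorname{Var}\bigl(\ell(Z,w)-\ell(Z,w_*)\bigr)\le\alpha K(w)$ on $B_\delta(w_*)$.
\end{assumption}

This is the usual Bernstein condition. It holds, for instance, for the squared loss with bounded outputs when $w_*$ realizes the regression function. The following is proved in Appendix~\ref{app:empirical}.

\begin{corollary}\label{cor:empirical}
Suppose that Assumption~\ref{as:variance} also holds. Let $\beta=\beta_n\to\infty$ with $\beta_n/n\to0$. Given $S$, draw $\hat w$ from the density proportional to $e^{-\beta R_S}\varrho$ on $B_\delta(w_*)$. Then the eigenvalues $\hat\mu_i$ of $\nabla^2R_S(\hat w)$ satisfy
\[
\sum_{i=1}^d\log(1+\beta|\hat\mu_i|)\ge2\lambda\log\beta-O_P(1).
\]
\end{corollary}

This covers $\beta=n/\log n$, the choice made in \cite{watanabe13,lau,mi}.

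\section{Conclusion}

For every analytic model, the Hessian bounds the local RLCT from both sides: from below at the minimizer \cite{mi}, and from above at a posterior draw. The upper bound is attained exactly when the low-loss region around the draw contains an ellipsoid of volume of order $\beta^{-\lambda}$.

Our statements are asymptotic, with constants that depend on the model, and they concern exact draws. It would be useful to have versions at finite $\beta$ and for discretized Langevin chains. We also do not know the best exponent in the lower bound of Main Theorem~\ref{thm:equality}.

\appendix

\section{Full Proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $J=\partial_z\Phi$, $\Gamma=\Gamma[\Phi]$ and $\gamma=\min\{0,\ord\Gamma\}$. We shrink $U$ freely. In particular, we may assume that $\eps^{-A}\det J$ does not vanish for $z\in U$ and small $\eps$.

A \emph{Nash function} is an analytic function that is algebraic over the polynomials. We use two standard facts; see \cite{bcr}.
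\begin{enumerate}[label=(F\arabic*)]
\item Algebraically independent Nash functions have linearly independent differentials at generic points.
\item In a semialgebraic family of maps, the number of isolated points of a fiber is uniformly bounded. So if $\Psi_\eps$ is such a family of smooth maps between $d$-dimensional spaces, the area formula gives $\vol\Psi_\eps(O)\ge c\int_O|\det D\Psi_\eps|$, with $c$ independent of $\eps$ and of the measurable set $O$.
\end{enumerate}

\paragraph{Step 1: Reduction to a Nash map.}
Suppose that $\Phi$ is a counterexample, so that
\begin{equation}\label{eq:counter}
\ord(V\circ\Phi)\ge0,\qquad\ord\bigl((\det\nabla^2V)\circ\Phi\bigr)>\gamma-2A .
\end{equation}
Truncating $\Phi$ at a high power of $\eps$ preserves $A$, $\gamma$ and \eqref{eq:counter}. So let $\Phi=\sum_{j=1}^M\eps^jb_j(z)$. The conditions \eqref{eq:counter} are then polynomial equations in the vector $b=(b_1,\dots,b_M)$.

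Choose a transcendence basis $y(z)$ over $\R$ among the components of $b$. Near a generic point $z_0$, the implicit function theorem gives $b=\chi\circ y$ with a Nash map $\chi$ defined near $y(z_0)$. Every polynomial $Q$ with $Q\circ b\equiv0$ satisfies $Q\circ\chi\equiv0$. Otherwise the nonzero Nash function $Q\circ\chi$ would satisfy a polynomial equation whose constant term is a nonzero polynomial in $y$. That polynomial would vanish at all $y(z)$, contradicting algebraic independence.

Take $z_0$ so that the leading coefficient of $\Gamma$, if $\Gamma\ne0$, does not vanish there. Replace $y$ by its second-order Taylor polynomial at $z_0$. This gives a map $\Phi'$ with Nash coefficients that still satisfies \eqref{eq:counter}. It has the same derivatives in $z$ at $z_0$ as $\Phi$ up to order two. Its Jacobian order $A'$ is therefore at most $A$.

By (F2), the image of a small ball under $\Phi'(\eps,\cdot)$ has volume at least $c\eps^{A'}$. On this image $V$ is bounded and $\|x\|=O(\eps)$, so (iii) forces $A'=A$. The agreement of derivatives at $z_0$ now gives $\min\{0,\ord\Gamma[\Phi']\}\le\gamma$. Hence $\Phi'$ is also a counterexample. It thus suffices to prove the lemma when $\Phi$ is a polynomial in $\eps$ with Nash coefficients.

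\paragraph{Step 2: Phase space.}
Let $\cP=\R[\eps,\eps^{-1}][x,p]$, where $p=(p_1,\dots,p_d)$, with the Poisson bracket
\[
\{f,f'\}=\nabla_pf\cdot\nabla_xf'-\nabla_xf\cdot\nabla_pf' .
\]
We regard elements of $\cP$ as functions of $(\eps,z,\zeta)$, with $\zeta\in\R^d$, through
\[
x=\Phi(\eps,z),\qquad p=J^{-\top}\zeta .
\]
This defines $\ord f$ for $f\in\cP$. If $\ord f\ge0$, let $\bar f(z,\zeta)$ be the value of $f$ at $\eps=0$. For fixed small $\eps\ne0$, the substitution is a local change of coordinates that preserves the form $p\cdot dx=\zeta\cdot dz$. So the bracket has the same formula in $(z,\zeta)$. In particular, if $f$ and $f'$ have nonnegative order, then so does $\{f,f'\}$, and $\overline{\{f,f'\}}=\{\bar f,\bar f'\}$.

The graph $L=\{p=\nabla V(x)\}$ is given by $\zeta=\nabla_z(V\circ\Phi)$. By (i), it tends as $\eps\to0$ to
\[
L_0=\{\zeta=\nabla V_0(z)\},\qquad V_0=\bar V .
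\]
Call $f\in\cP$ \emph{good} if $f=0$ or if the leading coefficient of $f$ does not vanish identically on $L_0$. A good element keeps its order when restricted to $L$. Products of good elements are good, by analyticity.

For $0\le r\le d$, consider the subring
\[
\cP_r=\R[\eps,\eps^{-1}][x_1,\dots,x_r,p_{r+1},\dots,p_d].
\]
Any two elements of $\cP_r$ have bracket zero.

\medskip\noindent\textit{Claim.} If all elements of $\cP_r$ are good, then there are $f_1,\dots,f_d\in\cP_r$ of order zero such that $(\bar f_1,\dots,\bar f_d)|_{L_0}$ has a Jacobian determinant in $z$ that is not identically zero.

\medskip
To see this, let $\mathcal N$ be the field generated by $\zeta$ and the Nash functions of $z\in U$. It has transcendence degree $2d$ over $\R$, and it is the residue field of $\mathcal N(\eps)$ for the valuation $\ord$. The fraction field $\mathcal F$ of $\cP_r$ has transcendence degree $d$ over $\R(\eps)$. So $\mathcal N(\eps)$ has transcendence degree $d$ over $\mathcal F$. Lifts of algebraically independent residues are algebraically independent. Hence $\mathcal N$ has transcendence degree at most $d$ over the residue field of $\mathcal F$, and that residue field has transcendence degree at least $d$ over $\R$.

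The residue field of $\mathcal F$ is generated by the $\bar f$ with $f\in\cP_r$ of order zero. So we can choose algebraically independent $\bar f_1,\dots,\bar f_d$. For each nonzero real polynomial $Q$, the element $Q(f_1,\dots,f_d)$ is good and has leading coefficient $Q(\bar f_1,\dots,\bar f_d)$. Thus the restrictions $\bar f_i|_{L_0}$ remain algebraically independent, and (F1) proves the claim.

\medskip
We now show by downward induction on $r$ that all elements of $\cP_r$ are good. This is clear for $r=d$, since those elements do not involve $\zeta$. Suppose that it holds for $\cP_r$ but fails for $\cP_{r-1}$. Steps 3 and 4 derive a contradiction.

\paragraph{Step 3: A failure gives a nontrivial flow on $L_0$.}
Choose $q\in\cP_{r-1}$ that is not good and has minimal degree in $p_r$. Multiplying by a power of $\eps$, assume $\ord q=0$. Then $\bar q\not\equiv0$, but $\bar q$ vanishes on $L_0$. Take $f_1,\dots,f_d\in\cP_r$ from the claim.

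Some bracket $\{\bar q,\bar f_i\}$ is not identically zero. To prove this, work near a point of $L_0$ where $\bar f=(\bar f_1,\dots,\bar f_d)$ restricts to a local diffeomorphism on $L_0$. The Hamiltonian fields of the $\bar f_i$ are independent and annihilate every $\bar f_j$. So they span the tangent spaces of the $d$-dimensional fibers of $\bar f$. If all the brackets vanished, $\bar q$ would be locally constant on these fibers. Every nearby fiber meets $L_0$, so $\bar q$ would vanish on an open set, which is impossible.

For this $i$, only the pair $(x_r,p_r)$ contributes to the bracket:
\[
\{q,f_i\}=\partial_{p_r}q\cdot\partial_{x_r}f_i .
\]
The first factor is good by minimality of $q$, and the second lies in $\cP_r$. So $\{q,f_i\}$ is good, and its leading coefficient $\{\bar q,\bar f_i\}$ does not vanish identically on $L_0$. In particular, the vector field $\{\bar q,\cdot\}$ does not vanish identically on $L_0$.

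Differentiating $\bar q(z,\nabla V_0(z))=0$ shows that this field is tangent to $L_0$. In the coordinate $z$ on $L_0$, it equals
\[
X_0(z)=\nabla_\zeta\bar q(z,\nabla V_0(z)).
\]
We have shown that $X_0\not\equiv0$.

\paragraph{Step 4: The flow sweeps out too much volume.}
Let $\cD=\{q,\cdot\}$. This derivation annihilates $\cP_{r-1}$. If $\ord f\ge0$, then $\ord\cD f\ge0$, and tangency gives
\begin{equation}\label{eq:restrict}
\overline{\cD f}\,|_{L_0}=X_0\bigl(\bar f|_{L_0}\bigr).
\end{equation}
We have $\cD x=\nabla_pq$, whose components lie in $\cP_{r-1}$. Hence $\cD^2x=0$ and
\[
V(x+s\nabla_pq)=\sum_{j=0}^{\deg V}\frac{s^j}{j!}\cD^jV ,
\]
where $\deg V$ is the degree in $x$. Put $X=(\nabla_pq)|_L$. Since $\nabla_pq=J\nabla_\zeta q$, we have $X=J(X_0+O(\eps))=O(\eps)$. Restricting the last identity to $L$ and using \eqref{eq:restrict}, we get
\[
V(\Phi+sX)=\sum_{j=0}^{\deg V}\frac{s^j}{j!}\bigl(X_0^jV_0+O(\eps)\bigr),
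\]
locally uniformly in $z$.

The element $e=p\cdot\nabla_pq=\zeta\cdot\nabla_\zeta q$ lies in $\cP_{r-1}$, has nonnegative order, and satisfies $\bar e|_{L_0}=X_0V_0$. As $\cD e=0$, equation \eqref{eq:restrict} gives $X_0^2V_0=0$. Set $\eta=1/(\deg V+3)$. Uniformly for $|s|\le\eps^{-\eta}$, we obtain
\[
\|\Phi+sX\|=o(\sqrt\eps),\qquad V(\Phi+sX)=V_0+sX_0V_0+o(1).
\]
Taking $s=\pm\eps^{-\eta}$ in (ii) forces $X_0V_0=0$. So $V$ is bounded on these long segments.

Let $\Sigma\subset U$ be a small closed flat disc of dimension $d-1$ that is transverse to $X_0$. Consider
\[
\Psi_\eps(z,s)=\Phi(\eps,z)+sX(\eps,z),\qquad(z,s)\in\Sigma\times\R .
\]
Its Jacobian determinant is a polynomial in $s$ of degree less than $d$. At $s=0$ it has modulus at least $c\eps^A$, by transversality and $X=J(X_0+O(\eps))$. Every polynomial $Q$ of degree less than $d$ satisfies $\int_0^T|Q|\ge c_dT|Q(0)|$, by scaling and equivalence of norms. So (F2) yields
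\[
\vol\Psi_\eps\bigl(\Sigma\times[0,\eps^{-\eta}]\bigr)\ge c\,\eps^{A-\eta}.
\]
This contradicts (iii) with $\eta/2$ in place of $\eta$. The induction is complete, and every element of $\cP_0=\R[\eps,\eps^{-1}][p]$ is good.

\paragraph{Step 5: The determinant.}
Take $f=(f_1,\dots,f_d)$ in $\cP_0$ from the claim. Its matrix of $\zeta$-derivatives is
\[
Y=\partial_\zeta f=(\partial_pf)J^{-\top}.
\]
The entries of $Y$ have nonnegative order, so $\nu:=\ord\det Y\ge0$. By the chain rule,
\[
\det\partial_z(f|_L)=(\det\partial_pf)|_L\cdot(\det\nabla^2V)\circ\Phi\cdot\det J .
\]
The left side has order zero by the claim. The element $\det\partial_pf=\det Y\det J$ lies in $\cP_0$, so it keeps its order $\nu+A$ on $L$. Thus $\nu<\infty$ and
\[
\ord\bigl((\det\nabla^2V)\circ\Phi\bigr)+2A=-\nu\le0 .
\]
Finally, $\partial_{z_j}p=-J^{-\top}\Gamma_j^\top\zeta$, so $\Gamma_j^\top\zeta=-Y^{-1}\partial_{z_j}f$. By Cramer's rule, the right side has order at least $-\nu$. Since $\zeta$ is a free variable, $-\nu\le\ord\Gamma$. This proves the lemma. \qed

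\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

On each chart, the pullback of $e^{-\beta K}\varrho\,dw$ lies between constant multiples of two measures of the form $u^he^{-c\beta u^{2k}}du$. If no index of the chart attains $\lambda$, this measure has mass $O(\beta^{-\lambda'})$ for some $\lambda'>\lambda$, because $e^{-cx}\le Cx^{-\lambda'}$.

Suppose that exactly the first $j\ge1$ indices attain $\lambda$. Write $u=(t,y)$ accordingly, and substitute $\theta_i=-2k_i\log t_i$ and $\sigma=\beta u^{2k}$. Up to a constant, the measure becomes
\[
\beta^{-\lambda}\,y^\kappa\,\sigma^{\lambda-1}e^{-c\sigma}\,dy\,d\sigma\,d\theta_1\cdots d\theta_{j-1},\qquad\kappa_i=h_i-2\lambda k_i>-1\quad(i>j).
\]
Here $\theta$ ranges over the simplex of positive vectors with sum $\log(\beta\sigma^{-1}\prod_{i>j}u_i^{2k_i})$, and this sum is at most $\log\beta+|\log\sigma|$. By dominated convergence, the total mass is of order $\beta^{-\lambda}(\log\beta)^{j-1}$. After normalization, $(y,\sigma,\theta/\log\beta)$ converges in law. In the limit, $(y,\sigma)$ has a density on $(0,1)^{d-j}\times(0,\infty)$, and the last component is uniform on the standard simplex.

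Summing over the charts bounds $\Xi_\beta$ from above. The same computation on a small cube $(0,r)^d$ of a principal chart, with image inside $B_\delta(w_*)$, bounds it from below. So the nonprincipal charts have probability $o(1)$. On a principal chart, the law of $u_\beta$ is at most a constant times the normalized measure above.

Part (a) follows from $\beta K\asymp\sigma$ and $\prod_iu_i^{h_i+1}=(\sigma/\beta)^\lambda\prod_{i>m}u_i^{\kappa_i+1}$.

For (b), a nonzero linear function vanishes with probability zero under the uniform law on the simplex. Hence $t_\beta\to0$ and $|\log(t_\beta^\alpha/t_\beta^{\alpha'})|\to\infty$ in probability whenever $\alpha\ne\alpha'$. Also $F_\alpha(0,y)\ne0$ for almost every $y$, so $|F_\alpha(u_\beta)|\asymp_P1$. The term with the largest monomial therefore dominates the sum \eqref{eq:dickson}.

For (c), the inequality $v_a(F)\le v_a(G)$ extends to all positive real vectors $a$ by homogeneity and continuity. Taking $a=-\log t$ gives $[G](t)\le[F](t)$, and (b) applies. \qed

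\subsection{Proof of Lemma~\ref{lem:ellipsoid}}\label{app:ellipsoid}

We use curve selection \cite{vdm}: any point in the closure of a bounded subanalytic set is the value at $\tau=0$ of an analytic curve that lies in the set for small $\tau>0$. We first show that
\begin{equation}\label{eq:bernstein}
|v^\top H(w)v|\le C\max_{|s|\le1}K(w+sv)\qquad\text{whenever }w\pm v\in B^+ .
\end{equation}
If this fails, curve selection gives an analytic curve $(w(\tau),v(\tau),\eta(\tau))$ with $w\pm v\in B^+$ and $\eta(0)=0$, such that $\max_sK(w+sv)<\eta|v^\top H(w)v|$ for $\tau>0$. The function $f(\tau,s)=K(w(\tau)+sv(\tau))$ is analytic near $\{0\}\times[-1,1]$ and is not identically zero. Write $f=\tau^j\tilde f$ with $\tilde f$ analytic and $\tilde f(0,\cdot)\not\equiv0$. Then $\max_sf\ge c\tau^j$, while $|\partial_s^2f(\tau,0)|\le C\tau^j$. This contradicts $\eta(\tau)\to0$.

Under the hypotheses of the lemma, \eqref{eq:bernstein} gives $\|\beta M^\top H(w)M\|\le CT$. Also $\|M\|\le2\delta$. With $\mathrm i=\sqrt{-1}$, it follows that
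\[
D_\beta(w)\le2^{d/2}|\det(\beta H+\mathrm iI)|=2^{d/2}\frac{|\det(\beta M^\top HM+\mathrm iM^\top M)|}{(\det M)^2}\le\frac{C(1+T)^d}{(\det M)^2}.
\]
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

By Main Theorem~\ref{thm:reverse}, it suffices to show $D_\beta(w_\beta)\lesssim_P\beta^{2\lambda}$.

(a) Fix $\eta\in(0,1/2)$. By Lemma~\ref{lem:sampling}, there is $T$ such that the convex body $O=\{w\in B^+:\beta K\le T\}$ has probability at least $1-\eta$ for large $\beta$. Hence $\vol O\ge c\,\Xi_\beta\ge c\beta^{-\lambda}$. Contracting $O$ by the factor $1/2$ toward $w_*$ shows that $\Xi_\beta\ge c_T\vol O$. So the density of $\pi_\beta$ is at most $C_T/\vol O$.

By John's theorem, $O$ contains an ellipsoid $o+M\mathbb B$ with $|\det M|\ge c_d\vol O$. For small fixed $\rho>0$, the set $O'=o+(1-\rho)(O-o)$ has probability at least $1-2\eta$. By convexity, $w+\rho M\mathbb B\subset O$ for every $w\in O'$. Lemma~\ref{lem:ellipsoid} gives $D_\beta\le C_\eta\beta^{2\lambda}$ on $O'$.

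(b) Consider the ellipsoid centered at $w_\beta$ with semi-axes $\rho|x_i(w_\beta)|$ in the coordinates $x$. For small fixed $\rho$ it lies in $B^+$, and $K\le CK(w_\beta)$ on it. Lemma~\ref{lem:ellipsoid} gives $D_\beta(w_\beta)\lesssim_P\prod_ix_i(w_\beta)^{-2}$.

In a principal chart, $\det J$ is a constant multiple of $\det\bigl(u_j\partial_j(x_i\circ g)\bigr)_{i,j}$. The operators $u_j\partial_j$ do not decrease $v_a$. Thus $v_a(\prod_ix_i\circ g)\le v_a(\det J)$ for all $a$. Lemma~\ref{lem:sampling} gives $\beta^{-\lambda}\lesssim_P\prod_i|x_i(w_\beta)|$, as required. \qed

\subsection{Proof of Corollary~\ref{cor:empirical}}\label{app:empirical}

\paragraph{Step 1: Replacing the posterior.}
Put $\Delta(w)=R_S(w)-R_S(w_*)-K(w)$. This is an average of bounded centered i.i.d.\ variables. Since $\beta/n\to0$, the inequality $e^x\le1+x+x^2$ for $x\le1$ and Assumption~\ref{as:variance} give $\E e^{-2\beta\Delta}\le\exp(4\alpha\beta^2K/n)$ for large $n$. Also $\E e^{-\beta\Delta}\ge1$. By Jensen's inequality and Lemma~\ref{lem:sampling},
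\[
\E\int(e^{-\beta\Delta}-1)^2d\pi_\beta\le\int e^{4\alpha\beta^2K/n}d\pi_\beta-1\le\bigl(\Xi_{\beta/2}/\Xi_\beta\bigr)^{8\alpha\beta/n}-1\to0 .
\]
So the total variation distance between the empirical posterior and $\pi_\beta$ tends to zero in probability. We may therefore replace $\hat w$ by a draw $w_\beta$ that is independent of $S$.

\paragraph{Step 2: Replacing the Hessian.}
By Main Theorem~\ref{thm:reverse}, it now suffices to show that
\begin{equation}\label{eq:anti}
|\det(\beta H(w)+\mathrm iI)|\lesssim_P|\det(\beta\nabla^2R_S(w)+\mathrm iI)|
\end{equation}
uniformly over deterministic $w\in B_\delta(w_*)$. For this it is enough that, for any sequence of sample sizes and points $w_n$, the bound holds along a subsequence.

The variables $Y=\operatorname{tr}\bigl(Q(\nabla^2\ell(Z,w)-H(w))\bigr)$ satisfy
\[
\E Y^4\le C(\E Y^2)^2
\]
uniformly in $w\in B^+$ and in the matrix $Q$. Indeed, we may assume $\|Q\|\le1$, and both moments are analytic in $(Q,w)$. By curve selection, it suffices to bound their ratio along an analytic curve. There $Y=\sum_j\tau^jY_j(Z)$ converges uniformly on $\mathcal Z$. The ratio tends to $\E Y_j^4/(\E Y_j^2)^2<\infty$, where $Y_j$ is the first coefficient that is not almost surely zero.

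Write $\nabla^2\ell(Z,w_n)-H(w_n)=\mathcal L_n\xi_n(Z)$, where $\mathcal L_n$ is an injective linear map and $\xi_n$ is centered with identity covariance. Along a subsequence, the dimension of $\xi_n$ is constant. If it is zero, \eqref{eq:anti} is trivial. Otherwise the components of $\xi_n$ have bounded fourth moments. By Lyapunov's theorem, $\bar\xi_n=n^{-1/2}\sum_i\xi_n(Z_i)$ converges in law to a standard Gaussian vector.

The two sides of \eqref{eq:anti} are $|Q_n(0)|$ and $|Q_n(\bar\xi_n)|$, where
\[
Q_n(\xi)=\det\bigl(\beta H(w_n)+\mathrm iI+\beta n^{-1/2}\mathcal L_n\xi\bigr)
\]
is a nonzero polynomial of degree at most $d$. Divide $Q_n$ by the largest modulus of its coefficients, which is at least $|Q_n(0)|$. Along a further subsequence, the quotient converges to a nonzero polynomial. Such a polynomial is almost surely nonzero at a standard Gaussian vector. This proves \eqref{eq:anti}. \qed

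\end{document}
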